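# Best near-interpolation by curves: exponentially many knot sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Among the curves $f$ in $\mathbb R^d$ that pass within a tolerance $\lambda$ of $n$ given points at fixed data sites, a minimizer of $\int|f^{(m)}|^2$ is a spline whose knots are some of the sites. We ask how many knot sets one data set can produce as $\lambda$ varies. For $m=d=1$ the knot sets are known to be nested. We show that in every other case there can be exponentially many. For $m\ge2$ there are sites and scalar data for which the first $m$ sites, together with any nonempty set of the others, form the knot set for some $\lambda$. For $m\ge 2$ and $n$ large, suitable data give $2^{c(m)n}$ knot sets even on equally spaced sites. For $m=1$, suitable sites and planar data give $2^{\lfloor n/2\rfloor-1}$. For $m\ge2$, $d=1$ and unequal tolerances scaled by a common factor, the largest number of signed knot sets has exact order $3^n$.

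## 1. Introduction

One attraction of near-interpolation is that it selects its own knots, since only a site with an active constraint can carry one. Kersey [K99] illustrates this with the titanium heat data: of 49 constraints, 45 are active for a small tolerance and 13 for a larger one. This suggests using the tolerance as a dial that removes knots, and following the solution as the dial is turned. It is then natural to ask whether a knot that has been removed stays removed and, if not, how many knot sets can be met along the way.

We use the following setting. Let $0=t_1<\dots<t_n=1$ be **data sites**, $z_i\in\mathbb R^d$ **data** and $\varepsilon_i>0$ **tolerances**. For $\lambda>0$, consider

$$(A_\lambda)\qquad \underset{f\in L_2^{(m)}}{\text{minimize}}\ \Big\{\int_0^1|f^{(m)}|^2\ :\ |f(t_i)-z_i|\le\lambda\varepsilon_i,\ i=1{:}n\Big\}.$$

This is problem (A) of [K99], with fixed sites and constraints on positions only. We speak of **equal tolerances** when all $\varepsilon_i=1$. The **knot set** $K(\lambda)$ consists of the indices $i$ at which the derivative of order $2m-1$ of the solution has a nonzero jump.

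For equal tolerances we obtain a complete dichotomy. If $m=d=1$, the knot sets are nested (Proposition 3.2). Otherwise their number can be exponential in $n$.

* For $m\ge2$ there are sites and scalar data that produce $2^{n-m}$ knot sets, which is within a factor $2^m$ of the number of all subsets. For these data, *decreasing* the tolerance can reduce the number of knots from $n$ to $m+1$ (Theorem 5.4).
* For $m\ge2$, exponential growth also occurs on equally spaced sites (Theorem 6.3).
* For $m=1$ it occurs for planar curves on suitable sites (Theorem 7.1).

For scalar data one can also record on which side each constraint is met. With unequal tolerances and $m\ge2$, the largest number of such sign patterns lies between $(3^{n-m}+1)/2$ and $(3^n+1)/2$ (Proposition 3.1 and Theorem 5.3). Hence a method that follows the solution through all its changes of active set needs exponentially many steps in the worst case, already for cubic splines on a uniform mesh.

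Splines under inequality constraints go back to [A67] and [L69]. The optimality conditions used here are those of [K99]; see also [K03]. For $m=d=1$ the solution is the taut string. The nesting of its knots is known from work on the fused lasso [FHHT07], and for the weighted fused lasso the worst-case number of changes is of order $n^2$ [BFR18].

Exponentially long paths are known for linear complementarity problems [Mu78], for support vector machines [GJM12] and for the lasso [MY12]. In those examples the matrix or the point configuration is designed freely. Here the matrix is dictated by the spline problem, and in Theorem 6.3 only the data are at our disposal. We know of no earlier superpolynomial bound for near-interpolation. Two ideas are borrowed: the upper bound in Proposition 3.1 is that of [MY12], and the triangular matrix of Section 4 is, for $\gamma=2$, essentially Murty's. Our work consists in finding that matrix inside the spline problem, and in showing that its behavior survives perturbations of a size independent of $n$.

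## 2. Additional notation

An affine change of variable does not affect knot sets, so we allow any increasing sites in $\mathbb R$. A **natural spline** is a $C^{2m-2}$ piecewise polynomial curve of order $2m$, with breakpoints at the sites, whose $m$th derivative vanishes outside $[t_1\,..\,t_n]$. Its **forces** are

$$\mu_i(f):=(-1)^m\,\mathrm{jmp}_{t_i}f^{(2m-1)}.$$

Integration by parts gives

$$\int f^{(m)}\cdot g^{(m)}=\sum_i\mu_i(f)\cdot g(t_i).\tag{2.1}$$

A sequence $(\mu_i)$ is the force sequence of some natural spline iff $\sum_i\mu_i\,p(t_i)=0$ for all polynomials $p$ of degree $<m$. In that case $f^{(m)}=\sum_i\mu_i\,(t_i-\cdot)_+^{m-1}/(m-1)!$. Thus, if $\ell_1,\dots,\ell_m$ are the Lagrange polynomials for the first $m$ sites, the other forces may be prescribed freely, and

$$\mu_k=-\sum_{i>m}\ell_k(t_i)\,\mu_i,\qquad k=1{:}m.\tag{2.2}$$

To the right of $t_m$, the sign of $\ell_k$ is $(-1)^{m-k}$.

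**Theorem 2.3** ([K99: Theorems 3.1 and 5.8]). *Problem $(A_\lambda)$ has solutions, and they all have the same $m$th derivative. A feasible curve $\eta$ is a solution iff it is a natural spline and*

$$\mu_i(\eta)=-w_i\,(\eta(t_i)-z_i),\qquad i=1{:}n,$$

*where $w_i\ge0$, and $w_i=0$ whenever $|\eta(t_i)-z_i|<\lambda\varepsilon_i$.*

The forces of a solution therefore depend only on $\lambda$, and $K(\lambda)=\{i:\mu_i\ne0\}$ is well defined. It is empty for large $\lambda$. For $d=1$, the **sign pattern** is $(-\operatorname{sign}\mu_i)_i$, so that $+1$ marks a knot at the upper bound.

If the data lie in a subspace of $\mathbb R^d$, then by Theorem 2.3 a solution in that subspace is also a solution in $\mathbb R^d$. So each of our lower bounds on the number of knot sets holds in all higher dimensions.

## 3. An upper bound, and the nested case

**Proposition 3.1.** *Let $d=1$. For fixed $t$, $z$ and $\varepsilon$, the values of $\lambda$ with a given sign pattern form an interval, and at most $(3^n+1)/2$ patterns occur.*

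**Proof:** By Theorem 2.3, the triples $(z,\lambda,\eta)$ for which $\eta$ is a solution with pattern $\sigma$ form a convex cone. This gives the first claim.

Suppose $z$ has pattern $\sigma$ at $\lambda$ and pattern $-\sigma$ at $\lambda'$. Then $-z$ has pattern $\sigma$ at $\lambda'$. Adding, the zero data have pattern $\sigma$ at $\lambda+\lambda'$, and so $\sigma=0$. Hence at most one of each pair $\pm\sigma\neq0$ occurs. □

We include a proof of the known positive result.

**Proposition 3.2.** *For $m=d=1$ and equal tolerances, $K(\lambda)\subset K(\lambda')$ whenever $\lambda>\lambda'$.*

**Proof:** Solutions are locally bounded in $\lambda$, and limits of solutions are solutions. Since the forces are unique, they are continuous in $\lambda$.

On an interval with pattern $\sigma\ne0$, the solution is the broken line with vertices $(t_i,z_i+\sigma_i\lambda)$, $\sigma_i\neq0$, extended by constants. Its derivative in $\lambda$ is the broken line with vertex values $\sigma_i=\pm1$. Every vertex of the latter is an extremum, so $\sigma_i\,d\mu_i/d\lambda\ge0$. Since $\sigma_i\mu_i<0$, each $|\mu_i|$ is nonincreasing on the interval. There are finitely many such intervals, so $|\mu_i|$ is nonincreasing throughout. □

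## 4. Nearly triangular systems

Fix $\gamma>1$, and define $\delta$ and $\beta$ by

$$\delta:=\frac{\gamma-1}{6},\qquad \frac{\gamma\beta}{1-\beta}=\delta .$$

Then $0<\beta/(1-\beta)<1/6$. Let $T$ be the matrix with rows $i=1{:}N$ and columns $j=0{:}N$ given by

$$(Tx)_i:=\gamma\sum_{j<i}x_j+x_i .$$

In the applications, $x_0$ is a disturbance controlled by the tolerance. The condition $\gamma>1$ says that holding $(Tx)_i$ fixed, rather than $x_i$, reverses the effect of $x_0$ on the later rows.

**Lemma 4.1.** *Suppose that*

$$\sum_{j=0}^N|M_{ij}-T_{ij}|\,\beta^{j-i}\le\delta,\qquad i=1{:}N.\tag{4.2}$$

*Then for each $\sigma\in\{-1,0,1\}^N$ there is an $x\in\mathbb R^{N+1}$, with $\sum_{j=0}^Nx_j=0$, such that*

*(i) if $\sigma_i=0$, then $x_i=0$ and $|(Mx)_i|\le\beta^i/2$;*

*(ii) if $\sigma_i\ne0$, then $(Mx)_i=\sigma_i\beta^i$ and $\ \tfrac12\le-\sigma_i(\gamma-1)\beta^{-i}x_i\le\tfrac32$.*

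*This $x$ depends continuously on $M$. If $\sigma\ne0$, then $x_0$ has the sign of the first nonzero entry of $\sigma$.*

**Proof:** For $\xi\in\mathbb R^N$, put $x_j:=\beta^j\xi_j$ for $j\ge1$ and $x_0:=-\sum_{j\ge1}x_j$. Then $|x_j|\le\beta^j\|\xi\|_\infty$ for $j=0{:}N$, and

$$(Tx)_i=-(\gamma-1)x_i-\gamma\sum_{j>i}x_j .$$

By (4.2) and the choice of $\beta$,

$$\beta^{-i}(Mx)_i=-(\gamma-1)\xi_i+(F\xi)_i,$$

where $F$ is linear and $\|F\|_\infty\le2\delta=(\gamma-1)/3$.

Set $\xi_i=0$ where $\sigma_i=0$. For the other $i$, solve the equations $(\gamma-1)\xi_i=-\sigma_i+(F\xi)_i$. By the bound on $F$, this system has a unique solution, which depends continuously on $M$ and satisfies $(\gamma-1)\|\xi\|_\infty\le3/2$. Hence $\|F\xi\|_\infty\le1/2$, which gives (i) and (ii).

If $\sigma_i$ is the first nonzero entry, then $(\gamma-1)|x_i|\ge\beta^i/2$, while $(\gamma-1)\sum_{j>i}|x_j|\le\beta^i/4$. So $x_0$ has the sign of $-x_i$, which is $\sigma_i$. □

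## 5. Geometrically spaced data sites

In this section $d=1$, $m\ge2$ and $N:=n-m\ge1$. The sites are

$$t_k:=k-m\quad(k=1{:}m),\qquad t_{m+j}:=\tau_j:=L^j\quad(j=1{:}N),$$

with $L$ large. We take $\gamma:=2-1/m$, which exceeds $1$ because $m\geq 2$, and put $b_j:=\beta^j\tau_j^{m-1}$.

**Lemma 5.1.** *Let $P$ be a polynomial of degree $m-1$ with positive leading coefficient, and let $L$ be sufficiently large. Then for every $\sigma\in\{-1,0,1\}^N$ whose first nonzero entry is $+1$, there are $\omega>0$ and a natural spline $f$ such that*

*(i) $f(t_k)=\omega P(t_k)$ and $\operatorname{sign}\mu_k(f)=(-1)^{m-k}$, for $k=1{:}m$;*

*(ii) $\operatorname{sign}\mu_{m+j}(f)=-\sigma_j$, for $j=1{:}N$;*

*(iii) $f(\tau_j)=\sigma_jb_j$ if $\sigma_j\ne0$, and $|f(\tau_j)|<b_j$ if $\sigma_j=0$.*

**Proof:** Let

$$R_j(t):=\frac1{(m-1)!}\Big((\tau_j-t)_+^{m-1}-\sum_{k=1}^m\ell_k(\tau_j)\,(t_k-t)_+^{m-1}\Big).$$

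Let $f$ be the natural spline that has prescribed forces $\mu_{m+j}$ and agrees with $\omega P$ at the first $m$ sites. Then $f^{(m)}=\sum_j\mu_{m+j}R_j$, and by (2.1)

$$f(\tau_i)=\omega P(\tau_i)+\sum_{j=1}^N\Gamma_{ij}\,\mu_{m+j},\qquad \Gamma_{ij}:=\int R_iR_j.\tag{5.2}$$

The function $R_j$ vanishes to the left of $t_1$, is $O(\tau_j^{m-1})$ on $[t_1\,..\,0]$, and equals $(\tau_j-t)_+^{m-1}/(m-1)!$ for $t>0$. Hence

$$(m-1)!^2\,\Gamma_{ij}=\int_0^\infty(\tau_i-t)_+^{m-1}(\tau_j-t)_+^{m-1}\,dt+O(\tau_i^{m-1}\tau_j^{m-1}).$$

As $L\to\infty$, it follows that

$$(m-1)!^2\,\Gamma_{ij}\,\tau_i^{1-m}\tau_j^{-m}\ \longrightarrow\ \begin{cases}1/m,&j<i;\\ 1/(2m-1),&j=i;\\ 0,&j>i.\end{cases}$$

With $a$ the leading coefficient of $P$, substitute

$$\omega=\gamma x_0/a,\qquad \mu_{m+j}=(2m-1)\,(m-1)!^2\,\tau_j^{-m}x_j .$$

Then (5.2) reads $\tau_i^{1-m}f(\tau_i)=(Mx)_i$, with $M\to T$ as $L\to\infty$. For large $L$, Lemma 4.1 gives $\omega>0$, (ii) and (iii).

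It remains to find the signs in (i). We have $\ell_k(\tau_j)\tau_j^{-m}\sim(-1)^{m-k}c_kL^{-j}$ with $c_k>0$. The nonzero $|x_j|$ are bounded above and below independently of $L$. So, for large $L$, the first nonzero term dominates the sum in (2.2). That term has $x_j<0$, and therefore $\operatorname{sign}\mu_k=(-1)^{m-k}$. □

**Theorem 5.3.** *For $m\ge2$, $n>m$ and $d=1$, there are sites, data and tolerances for which $(A_\lambda)$ has at least $(3^{n-m}+1)/2$ sign patterns.*

**Proof:** Let $P$ interpolate the values $(-1)^{m-k}$ at $t_k$, $k=1{:}m$. Its leading coefficient is positive. Take

$$z_k:=(-1)^{m-k},\quad\varepsilon_k:=1\quad(k=1{:}m),\qquad z_{m+j}:=0,\quad\varepsilon_{m+j}:=b_j\quad(j=1{:}N).$$

Given $\sigma$, with $f$ and $\omega$ from Lemma 5.1, put $\lambda:=1/(1+\omega)$ and $\eta:=\lambda f$. For $k\le m$ we get $\eta(t_k)-z_k=-\lambda(-1)^{m-k}$, which is opposite in sign to the force. At the other sites, the conditions of Theorem 2.3 follow from (ii) and (iii).

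So $\eta$ solves $(A_\lambda)$, and its pattern ends in $\sigma$. There are $(3^N-1)/2$ choices of $\sigma$, and the zero pattern occurs for large $\lambda$. □

To pass to equal tolerances, note that changing $\lambda$ moves all the upper bounds by the same amount. This movement can be absorbed by adding a constant to the solution.

**Theorem 5.4.** *For $m\ge2$, $n>m$, $d=1$ and equal tolerances, there are sites and data with the following properties.*

*(i) For every nonempty $S\subset\{m+1,\dots,n\}$ there is a $\lambda$ with $K(\lambda)=\{1,\dots,m\}\cup S$. Counting the empty set, at least $2^{n-m}$ knot sets occur.*

*(ii) If $n\ge m+2$, there are $\lambda'<\lambda$ with $\#K(\lambda)=n$ and $\#K(\lambda')=m+1$.*

**Proof:** Let $P(t_k)$ be $1$ for $m-k$ even and $0$ for $m-k$ odd, $k=1{:}m$. Again the leading coefficient is positive. With $\alpha>0$ to be chosen, take

$$z_k:=2P(t_k)\quad(k=1{:}m),\qquad z_{m+j}:=\alpha b_j\quad(j=1{:}N).$$

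Let $\sigma\in\{0,1\}^N$ be the indicator of $S$, and let $f$ and $\omega$ be as in Lemma 5.1. Put

$$\lambda:=1-\alpha\omega/2,\qquad \eta:=\lambda+\alpha f .$$

Choose $\alpha$ so small that $\lambda>1/2>\alpha b_j$ for all $j$ and for all of the finitely many $\sigma$. Then:

* for $k\le m$ with $m-k$ even, $\eta(t_k)-z_k=-\lambda$ and the force is positive;
* for $k\le m$ with $m-k$ odd, $\eta(t_k)-z_k=\lambda$ and the force is negative;
* for $\sigma_j=1$, $\eta(\tau_j)-z_{m+j}=\lambda$ and the force is negative;
* for $\sigma_j=0$, $\lambda-2\alpha b_j<\eta(\tau_j)-z_{m+j}<\lambda$ and the force is zero.

By Theorem 2.3, this proves (i).

For (ii), suppose first that $M=T$ and $\sigma_1=1$ in Lemma 4.1. Then $\gamma x_0+x_1=\beta$ and $\sum_j x_j=0$, so

$$(\gamma-1)x_0=\beta+\sum_{j\ge2}x_j .$$

Hence $x_0$ is strictly smaller for $\sigma=(1,\dots,1)$ than for $\sigma=(1,0,\dots,0)$. By continuity, this remains true for the matrix $M$ of Lemma 5.1 when $L$ is large. Since $\lambda$ is a decreasing function of $x_0$, (ii) follows. □

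## 6. Equally spaced data sites

We now show that uneven spacing is not needed. Let $d=1$ and $m\ge2$. The sites are consecutive integers, and we use them as indices. In this section, constants depend only on $m$.

The natural spline with values $u$ at the sites has forces $Qu$, where

$$Q=\Delta^{\mathsf T}G^{-1}\Delta .$$

Here $\Delta$ is the matrix of $m$th differences, and $G$ is the Gram matrix of the cardinal B-splines $B_i$ of order $m$ supported between the first and last site. Indeed, $(\Delta u)_i=\int B_if^{(m)}$, so $f^{(m)}$ has B-spline coefficients $G^{-1}\Delta u$, and (2.1) gives the formula.

The matrix $G$ is a finite section of a banded Toeplitz matrix $G_\infty$ with nonnegative entries and row sums $1$. By the classical theorem on the zeros of the Euler–Frobenius polynomials [S73], the symbol of $G_\infty$ is

$$\hat G(\zeta)=c\prod_{s=1}^{m-1}(1+\rho_s\zeta)(1+\rho_s/\zeta),\qquad c>0,\quad 1>\rho_1>\dots>\rho_{m-1}>0 .$$

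Put $\rho:=\rho_1$, and define $q_k$ by the Laurent expansion

$$\sum_kq_k\zeta^k:=\frac{(1-\zeta)^m(1-1/\zeta)^m}{\hat G(\zeta)},\qquad |\zeta|=1 .$$

**Lemma 6.1.** *There are $\gamma>1$ and $\vartheta<1$ such that the even sequence $p_k:=(-1)^kq_k$ is positive and satisfies*

$$p_k=\gamma\,p_0\,\rho^k\,(1+O(\vartheta^k)),\qquad k\ge0 .$$

**Proof:** The generating function of $p$ is

$$\frac{(1+\zeta)^m(1+1/\zeta)^m}{c\prod_s(1-\rho_s\zeta)(1-\rho_s/\zeta)} .$$

So $p$ is a convolution of binomial and one-sided geometric sequences, with geometric factors in both directions. It is therefore positive. It is also log-concave, because convolution preserves log-concavity of nonnegative sequences without internal zeros [Ka68].

Outside the unit circle, the singularity of smallest modulus is the simple pole at $1/\rho$. This gives the asymptotic formula with some $\gamma>0$.

The sequence $p_k\rho^{-k}$, $k\ge0$, is log-concave and has a positive limit. Its successive ratios are thus nonincreasing with limit $1$, so the sequence is nondecreasing and $\gamma\ge1$. If $\gamma=1$, then $p_k=p_0\rho^{|k|}$ for all $k$. But the generating function of that sequence does not vanish at $\zeta=-1$, whereas the one above does. Hence $\gamma>1$. □

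The next lemma is the usual Neumann series estimate for band matrices; compare [DMS84]. We increase $\vartheta$, if necessary, so that it serves in both lemmas and $\vartheta\ge\rho$.

**Lemma 6.2.** *If the site $a$ is at distance at least $R$ from the first and last site, then $|Q_{ab}-q_{a-b}|\le C\vartheta^R$ for every site $b$.*

**Proof:** On the unit circle $0<\hat G\le1$. So $H:=I-G$ and $H_\infty:=I-G_\infty$ have $\ell_2$-norm at most some $\theta<1$, and their inverses $G^{-1}$ and $G_\infty^{-1}$ of $I-H$ and $I-H_\infty$ are the sums of the corresponding Neumann series.

Both $H$ and $H_\infty$ have bandwidth less than $m$. Suppose $i$ is at distance at least $km$ from the ends of the index range of $G$. Then row $i$ of $H^s$, extended by zeros, equals row $i$ of $H_\infty^s$ for all $s\le k$. Hence row $i$ of $G^{-1}$ and row $i$ of $G_\infty^{-1}$ differ entrywise by at most $2\theta^k/(1-\theta)$.

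Column $a$ of $\Delta$ involves only the rows $i\in[a-m\,..\,a]$, and every column of $\Delta$ has $\ell_1$-norm at most $2^m$. The claim follows. □

**Theorem 6.3.** *For each $m\ge2$ there is a $c(m)>0$ such that, for all sufficiently large $n$, there are scalar data on $n$ equally spaced sites for which $(A_\lambda)$, with equal tolerances, has at least $2^{c(m)n}$ knot sets.*

**Proof:** Take $\gamma$ from Lemma 6.1 and $\beta,\delta$ from Section 4. Let $r\ge2$ be an even integer, and let $R>m$. The sites are the integers from $-R$ up to at least $Nr+R$. We call $r,2r,\dots,Nr$ the **switches**. All other sites will remain knots, and any subset of the switches will be released.

*The data.* For $\alpha>0$, let $g$ be a natural spline whose forces, apart from those at the first $m$ sites, are

$$\mu_0(g)=1,\qquad \mu_{jr}(g)=-\alpha p_0\rho^{jr}\beta^j\quad(j=1{:}N),\qquad \mu_i(g)=-1\ \text{ otherwise.}$$

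The first $m$ forces are given by (2.2). Beyond the first $m$ sites, $|\ell_k|$ is increasing and at least $1$ at the integers. So the term from site $1$ outweighs the term from site $0$, and all other terms have the same sign as that from site $1$. Counting also site $-1$, the $k$th force has sign $(-1)^{m-k}$ and modulus at least $1$.

Let $I_+$ be the set of sites at which $g$ has positive force. It consists of $0$ and some of the first $m$ sites, and it does not depend on $\alpha$. Define

$$z_i:=g(i)+2\quad(i\in I_+),\qquad z_i:=g(i)\quad(i\notin I_+).$$

*The matrix.* For $x\in\mathbb R^{N+1}$, let $u_x$ be the vector equal to $x_0$ on $I_+$, to $\rho^{jr}x_j$ at the switch $jr$, and to $0$ elsewhere. Define $M$, which is independent of $\alpha$, by

$$(Mx)_i:=\frac{(Qu_x)_{ir}}{p_0\,\rho^{ir}},\qquad i=1{:}N.$$

Suppose we replace $Q_{ir,jr}$ by $q_{(i-j)r}=p_{|i-j|r}$ and omit the first $m$ sites. By Lemma 6.1, the entry in position $(i,j)$ then becomes

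$$\gamma+O(\vartheta^{(i-j)r})\quad(j<i),\qquad 1\quad(j=i),\qquad O(\rho^{2(j-i)r})\quad(j>i).$$

By Lemmas 6.1 and 6.2, each entry of $Q$ that was replaced or omitted changed by $O(\vartheta^R)$. Therefore

$$\sum_j|M_{ij}-T_{ij}|\beta^{j-i}\le C\sum_{k\ge1}\Big((\vartheta^r/\beta)^k+(\rho^{2r}\beta)^k\Big)+C(N+m)\,\vartheta^R(\beta\rho^r)^{-N}.$$

Fix $r$, depending only on $m$, so that the first term is at most $\delta/2$. Then fix an integer $C_1>m$, also depending only on $m$, so that for $R:=C_1N$ the second term is at most $\delta/2$ for all $N\ge1$. Now (4.2) holds.

*The solutions.* For $\sigma\in\{0,1\}^N$, take $x$ from Lemma 4.1, and let $f$ be the natural spline with values $u_x$. Put

$$\lambda:=1-\alpha x_0/2,\qquad \eta:=g+\lambda+\alpha f .$$

At a site $i$ that is not a switch, $\eta(i)-z_i$ equals $-\lambda$ if $i\in I_+$ and $\lambda$ otherwise. The force of $g$ at such a site has modulus at least $1$, so for small $\alpha$ the force of $\eta$ has the same sign. This is the sign required by Theorem 2.3.

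At the switches,

$$\eta(jr)-z_{jr}=\lambda+\alpha\rho^{jr}x_j,\qquad \mu_{jr}(\eta)=\alpha p_0\rho^{jr}\big((Mx)_j-\beta^j\big).$$

If $\sigma_j=0$, the upper bound is met and the force is negative. If $\sigma_j=1$, the force is zero and $x_j<0$, so for small $\alpha$ the constraint holds strictly. One value of $\alpha$ serves for all $\sigma$.

Thus $\eta$ solves $(A_\lambda)$, and its knots are all the sites except the switches with $\sigma_j=1$. This gives $2^N$ knot sets whenever $n\ge(r+2C_1)N+1$. □

In Theorems 5.3, 5.4 and 6.3, every constraint at a non-knot holds strictly. A natural spline depends continuously on its values at its knots. So each of the finitely many patterns persists under small changes of $z$, and the lower bounds hold on an open set of data.

## 7. Broken lines in the plane

For $m=1$ and $d=1$, a knot completely separates the data on its two sides. In the plane, a vertex can slide along the boundary of its disc, and this destroys the nesting.

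**Theorem 7.1.** *For $m=1$, $d=2$, $n\ge4$ and equal tolerances, there are sites and data with at least $2^{\lfloor n/2\rfloor-1}$ knot sets.*

**Proof:** Let $N:=\lfloor n/2\rfloor-1$, and write $\pi_B$ for the nearest-point map onto a closed convex set $B$. We first fold a segment by projecting onto half-planes. We then replace the half-planes by discs, and finally choose the sites.

*Half-planes.* Given a segment, use a similarity to identify it with $[-1\,..\,1]\times\{0\}$. Put

$$H:=\{Y:Y_1\le Y_2\},\qquad H':=\{Y:3Y_1+Y_2\ge4\}.$$

The point $(s,0)$ is interior to $H$ for $s<0$. For $s>0$ it lies outside $H$ and is projected to $(s/2,s/2)$. All the projected points lie outside $H'$. The map $\pi_{H'}$ preserves $Y_1-3Y_2$, which equals $-|s|$ at $\pi_H(s,0)$. So $\pi_{H'}\pi_H$ maps each half of the segment affinely onto one and the same new segment.

Starting with a segment $\{\omega e:0\le\omega\le1\}$, $e\neq0$, and repeating this step, we get half-planes $H_4,H_5,\dots,H_n$. Put $Y^3:=\omega e$ and $Y^i:=\pi_{H_i}Y^{i-1}$. Working backwards through the folds, we find for each $S\subset\{4,6,\dots,2N+2\}$ an $\omega_S\in(0\,..\,1)$ with the following property: for even $i$, the point $Y^{i-1}$ is outside $H_i$ if $i\in S$, and interior to $H_i$ otherwise.

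*Discs.* Let $z_1:=(0,1)$, $z_2:=(0,-1)$ and $z_3:=(3,3)$. For small $\alpha>0$, put $\lambda:=\sqrt{1+\alpha^2\omega^2}$, and let $B_i$ be the closed disc of radius $\lambda$ about $z_i$.

The lens $B_1\cap B_2$ has a tip at $v:=(\alpha\omega,0)$, where its normal cone is spanned by $(\alpha\omega,\pm1)$. This cone contains $z_3-v$. Hence $v$ and $v_3:=\pi_{B_3}v$ form the unique closest pair of points of the lens and $B_3$. Moreover,

$$v_3=\bar v+\alpha\omega e+O(\alpha^2),$$

where $\bar v$ and $e$ are fixed. The vector $e$ is a positive multiple of the component of $(1,0)$ orthogonal to $z_3$, so $e\ne0$. We use this $e$ in the first step.

For $i\ge4$, write $H_i=\{Y:(Y-a_i)\cdot\nu_i\le0\}$ with $|\nu_i|=1$, and set

$$z_i:=\bar v+\alpha a_i-\nu_i,\qquad v_i:=\pi_{B_i}v_{i-1}.$$

In the coordinates $Y=(y-\bar v)/\alpha$, the disc $B_i$ has center $a_i-\nu_i/\alpha$ and radius $1/\alpha+O(\alpha)$. As $\alpha\to0$, its signed distance function and its nearest-point map converge locally uniformly to those of $H_i$. We can therefore fix $\alpha$ so that, for each $\omega=\omega_S$ and each even $i\ge4$, the point $v_{i-1}$ is outside $B_i$ if $i\in S$, and interior to $B_i$ otherwise.

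*Sites.* Let $t_{i+1}-t_i:=L^i$. The solution is a broken line whose vertices $y_i\in B_i$ minimize $\sum_iL^{-i}|y_{i+1}-y_i|^2$. Minimizing over one vertex shows that $y_i=\pi_{B_i}\bar y_i$, where

$$\bar y_i:=\frac{Ly_{i-1}+y_{i+1}}{L+1}\quad(1<i<n),\qquad \bar y_n:=y_{n-1}.$$

The force at $t_i$ is a positive multiple of $y_i-\bar y_i$. So $i$ is a knot iff $\bar y_i\notin B_i$.

Comparison with the feasible vertices $(v,v,v_3,\dots,v_n)$ gives

$$|y_2-y_1|^2=O(1/L),\qquad |y_3-y_2|^2\le|v_3-v|^2+O(1/L).$$

By the uniqueness of the closest pair, $y_3\to v_3$ as $L\to\infty$. By induction, $\bar y_i\to v_{i-1}$ and $y_i\to v_i$ for $i\ge4$.

Hence, for $L$ large and $\omega=\omega_S$, the knots among $4,6,\dots,2N+2$ are exactly the elements of $S$. The data do not depend on $S$, and one $L$ serves for all $S$. □

## 8. An example

The loss of nesting is already visible on four equally spaced sites. Take $m=2$, $t=(-1,0,1,2)$, $z=(0,2,1,1)$ and equal tolerances. For $\lambda\ge5/6$ a straight line is feasible. For smaller $\lambda$, we have $\eta(-1)=\lambda$ and $\eta(0)=2-\lambda$, and (5.2) applied to $\eta-\lambda$ gives

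$$\begin{pmatrix}\eta(1)-\lambda\\ \eta(2)-\lambda\end{pmatrix}=(2-2\lambda)\begin{pmatrix}2\\3\end{pmatrix}+\begin{pmatrix}2/3&3/2\\3/2&4\end{pmatrix}\begin{pmatrix}\mu_3\\ \mu_4\end{pmatrix}.$$

By (2.2), $\mu_1=\mu_3+2\mu_4$ and $\mu_2=-2\mu_3-3\mu_4$. The conditions of Theorem 2.3 are then satisfied by the following values.

| tolerance | $\mu_3$ | $\mu_4$ | $K(\lambda)$ |
|---|---|---|---|
| $9/14\le\lambda<5/6$ | $0$ | $\frac14(6\lambda-5)$ | $\{1,2,4\}$ |
| $7/12<\lambda<9/14$ | $\frac65(14\lambda-9)$ | $\frac25(7-12\lambda)$ | $\{1,2,3,4\}$ |
| $7/20\le\lambda\le7/12$ | $\frac32(4\lambda-3)$ | $0$ | $\{1,2,3\}$ |
| $0<\lambda<7/20$ | $\frac65(20\lambda-9)$ | $\frac25(7-20\lambda)$ | $\{1,2,3,4\}$ |

Once the third site becomes a knot, it acts as a fulcrum. Further tightening then pulls the curve away from the fourth constraint, which is released. The constructions of Sections 5 and 6 repeat this reversal on successively finer scales of the data.

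These are worst-case results, and they do not contradict the knot reduction seen for measured data in [K99]. We have not determined the best constant $c(m)$ in Theorem 6.3, nor whether Theorem 7.1 holds on equally spaced sites.
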